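# LIMITING DISTRIBUTIONS FOR SLOW NONLINEAR LEARNING WITHOUT A CONTRACTION HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A learning model with two reinforcing events gives rise to a random walk $p_0,p_1,\dots$ on $[0,1]$ with

$$P[p_{n+1}=f_1(p_n,\theta)\mid p_n]=\varphi(p_n),\qquad P[p_{n+1}=f_2(p_n,\theta)\mid p_n]=1-\varphi(p_n).\tag{1}$$

Here $p_n$ is a response probability, $\varphi$ is the schedule of reinforcement, and $\theta\in(0,\theta^*]$ is the learning rate. Put $v_i(p)=(\partial/\partial\theta)f_i(p,0)$. We assume that

$$\varphi,f_1,f_2\in C^\infty,\qquad 0<\varphi<1,\qquad 0\le f_i\le1,\qquad f_i(p,0)=p,\tag{2}$$

$$f_1(1,\theta)=1,\quad f_2(0,\theta)=0;\qquad f_1(p,\theta)>p,\ v_1(p)>0\ \text{ for }p<1;\qquad v_2(p)<0\ \text{ for }p>0.\tag{3}$$

Define

$$u=v_1-v_2>0,\qquad W=\varphi v_1+(1-\varphi)v_2,\qquad \kappa=\varphi v_1'+(1-\varphi)v_2'.$$

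Norman [16] showed, for models of this kind with $W'<0$, that the limiting distribution of $p_n$ becomes normal as $\theta\to0$. To have a limiting distribution at all, he required both operators to diminish distances, so that Karlin's argument [13] would apply.

Stability of the drift and contraction are different properties, since $W'=\kappa+\varphi'u$. A schedule with negative feedback can hold the walk near a point where both operators expand. Two walks subjected to the same events then move apart. Each is also confined to a countable set, so the theory of irreducible chains is of no help.

We show that contraction can be dispensed with when learning is slow and sufficiently nonlinear. Call $v_1$ and $v_2$ *brackets of length* 1. If $X$ and $Y$ are brackets, call $[X,Y]=XY'-X'Y$ a bracket whose length is the sum of theirs. Our two further hypotheses are:

$$\text{every zero of }W\text{ is simple;}\tag{4}$$

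$$\text{at each }p\in[0,1]\text{ some four brackets of equal length have a nonzero Wronskian.}\tag{5}$$

Theorem 1 states that, under (2)–(5), for **every** sufficiently small $\theta$ the distribution of $p_n$ converges from **every** starting point to one limit $F_\theta$. The operators may contract on average, expand on average, or do neither. The drift may have several equilibria, and no arithmetic condition is placed on $\theta$. When $W$ has one zero, Norman's normal law follows.

Theorem 2 shows that if in addition $\kappa>0$ at the stable equilibria, then the convergence is exponential and $F_\theta$ has a density. Section 7 gives a simple test for (5) and a cubic model to which both theorems apply. It also shows that locally linear operators can have several stationary distributions at arbitrarily small learning rates, if $\varphi$ may equal 0 and 1 away from the equilibrium.

The general uniqueness theorems known to us for state-dependent probabilities rest on contraction, at least locally or on average (Kaijser [12]; Barnsley, Demko, Elton and Geronimo [3]). Czudek [6] treats a special piecewise linear family. For constant $\varphi$, monotonicity suffices (Dubins and Freedman [7]). For expanding systems, the method of Lasota and Yorke [15] produces stationary densities (Góra and Boyarsky [10]). It does not exclude singular stationary laws, and such laws can occur (compare Goverse and Kleptsyn [11]). Rigidity results such as [4] and [5] concern maps chosen independently of the state.

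The proof exploits a dichotomy. Give two nearby walks the same events. Either their distance tends to zero, or it eventually grows by a prescribed factor. During such growth the higher derivatives of the composed map become well spread. This smooths the distributions enough for the walks to be paired again, much more closely than before.

Several ideas are borrowed. Higher derivatives are used to separate compositions in [2]. Lemma 5 is a crude relative of the restricted projection theorem of [9]. Lemma 6 uses Kaufman's Fourier argument for projections [14] and, as in [1], measures dyadic frequency bands in $L^1$.

Conditions (2)–(5) are in force through Section 6, and we use the following notation.

- For a word $w$ in the letters 1 and 2, $f_w$ is the composition of the corresponding operators, and $\varphi_w(x)$ is the probability of $w$ when $p_0=x$.
- $D_n$ is the derivative at $p_0$ of the composition of the first $n$ operators, and $S_n=D_0+\dots+D_n$.
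- $U$ is the transition operator, and $j^k_xg=(g(x),g'(x),\dots,g^{(k)}(x))$.
- A quantity is *negligible* if it is $O(\theta^B)$ for every $B$.

Constants $c,C$, and the meaning of "small $\theta$", may depend on the model and on fixed parameters such as $k,K,L$. They never depend on the starting point or on the variables $m,N$ below.

Since $(\log f_i')'=O(\theta)$, induction on $j$ shows that along any word, for small $\theta$,

$$|x'-x|\le 1/S_n(x)\quad\text{implies}\quad \tfrac12\le D_j(x')/D_j(x)\le2\quad(j\le n).\tag{6}$$

**2. Lemma 1.** A word of $n_1=\lfloor1/\theta\rfloor$ letters will be called a *block*. We first show that one block spreads out the derivatives, down to any fixed power of $\theta$.

LEMMA 1. *Given $k\ge0$ and $\epsilon>0$, there is a $K_0$ such that, for each $K\ge K_0$ and small $\theta$, the first block $\mathbf b$ of the walk satisfies*

$$P_x\big[\,|j_x^kf_{\mathbf b}-z|\le\theta^K\big]\le\theta^{(k+1-\epsilon)K}\qquad\text{for all }x,z.$$

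PROOF. Put $d=k+1$.

(a) *Brackets.* Let $\mathfrak g_\ell$ be the span of the brackets of length $\ell$. If $X,Y$ vanish at $p$ to distinct finite orders $a,b$, then $[X,Y]$ has order $a+b-1$. By (5), some $\mathfrak g_l$ contains fields of orders $0,1,2,3$ at $p$. By induction, $\mathfrak g_{il}$ contains fields of all orders up to $i+2$. Bracketing with $u$ raises the length by one and lowers each positive order by one.

Since (5) is open in $p$, compactness gives an $\ell_0\ge3$ such that $j_x^{k+1}\mathfrak g_\ell=\mathbb R^{k+2}$ for all $x$ and all $\ell\ge\ell_0$. Fix such an $\ell$, and fix $0<\delta<1/10$.

(b) *Exchanges.* Extend the operators smoothly to diffeomorphisms of the line. The commutator of families $\mathrm{id}+\theta^aX+\cdots$ and $\mathrm{id}+\theta^bY+\cdots$ is $\mathrm{id}\pm\theta^{a+b}[X,Y]+\cdots$. Thus each bracket of length $\ell$ is the coefficient of $\theta^\ell$ for an element of the $\ell$th term of the lower central series of the free group on our two letters. Elements of the next term are $\mathrm{id}+O(\theta^{\ell+1})$.

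The quotient by that next term is nilpotent, so it contains no free semigroup on two generators. Hence any two positive words have a common left multiple in it, and every element has the form $g^{-1}g'$ with $g,g'$ positive. For each nonzero bracket $Y$ of length $\ell$ we therefore have distinct words $w_Y,w_Y'$ with

$$f_{w'_Y}=f_{w_Y}\circ(\mathrm{id}+\theta^\ell Y_\theta),\qquad Y_\theta=Y+O(\theta)\ \text{ in }C^\infty.\tag{7}$$

The two words have equal length, as one sees by abelianizing. After appending common letters, this length is the same for all $Y$.

Cut the first $n_*=\lfloor c_1/\theta\rfloor$ letters of the block into slots of this length, where $c_1$ is a small constant. Assign the brackets $Y$ to the slots cyclically as *types*. A slot of type $Y$ is *active* if it contains $w_Y$ or $w_Y'$.

(c) *Regular blocks.* Let $f_{(n)}$ be the composition of the first $n$ operators, and put

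$$\Phi_Y(n)=j_x^k\big(Y_\theta\circ f_{(n)}/f_{(n)}'\big).$$

This changes by $O(\theta)$ at each step. Call the block *regular* if:

(i) any $\theta^{-\delta}$ consecutive letters among the first $n_*$ contain an active slot of each type;

(ii) for each unit vector $e\in\mathbb R^d$ there is a type $Y$ such that $\sum_{n\le n_*}(e\cdot\Phi_Y(n)-a)^2\ge c\theta^{2\delta}$ for every real $a$.

Irregular blocks have negligible probability. For (i) this follows from $0<\varphi<1$.

For (ii), fix $e$. By (a) and $u(x)\ne0$, some type satisfies $|e\cdot j_x^k[u,Y]|\ge c$. The vectors $z_n=j_x^{k+1}f_{(n)}$ form a Markov chain with steps $\theta V_i(z_n,\theta)$, $i=1,2$, where the $V_i$ are smooth. Also $e\cdot\Phi_Y(n)=G(z_n)$ with $G$ smooth. At $z_0$,

$$\nabla G\cdot(V_1-V_2)=e\cdot j_x^k[u,Y]+O(\theta).$$

If $c_1$ is small, this quantity stays bounded away from zero for $n\le n_*$.

Let $q=\lfloor\theta^{\delta-1}\rfloor$ and condition on the first $n\le n_*-q$ letters. Let $M_i$ be the martingale part of $z_{n+i}-z_n$. Comparison with the mean recursion, using Gronwall's inequality, gives

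$$G(z_{n+q})-G(z_n)=\text{constant}+\nabla G(z_n)\cdot M_q+O\big(\theta q\max_{i\le q}|M_i|\big).$$

The middle term has variance at least $c\theta^2q$ and fourth moment at most $C\theta^4q^2$. The last term is $o(\theta q^{1/2})$ in $L^2$. By the Paley–Zygmund inequality, the left side has modulus at least $c\theta q^{1/2}$ with conditional probability at least $c$.

Apart from an event of negligible probability, such an increment therefore occurs for some $n$ in every residue class modulo $q$, and does so for every $e$ in a $\theta$-net of the sphere. Changing $e$ by $\theta$ changes an increment by only $O(\theta)$. Each residue class thus contributes $c\theta^2q$ to the sum in (ii), as required.

(d) *One class.* Call two blocks equivalent if they differ only by exchanges $w_Y\leftrightarrow w_Y'$ in active slots. Consider a class containing a regular block $\mathbf b$. Let $\Phi_i$ be the vector $\Phi_Y(n)$ at the beginning of its $i$th active slot, where $Y$ is the type of that slot.

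Describe a member of the class by the indicators $\epsilon_i$ of the exchanges made. By (7), its map is $f_{\mathbf b}\circ g$, where

$$j_x^k(g-\mathrm{id})=\theta^\ell\sum\pm\epsilon_i\Phi_i+O(\theta^{2\ell-2}).\tag{8}$$

The vector $j_x^k(f_{\mathbf b}\circ g)$ is a bi-Lipschitz function of $j_x^kg$. Trajectories in the class differ by $O(\theta^{\ell-1})$ outside the active slots. Hence the conditional law of $(\epsilon_i)$ is within a factor 2 of a product law whose parameters are bounded away from 0 and 1.

Esseen's inequality [8] states that a random vector $X$ in $\mathbb R^d$ lies in a given ball of radius $r$ with probability at most $Cr^d\int_{|t|\le1/r}|Ee^{it\cdot X}|\,dt$. For the sum in (8) and $r=\theta^{1/2}$, we obtain the bound $C\theta^{d/2}|\mathcal E|$, plus a negligible term. Here

$$\mathcal E=\Big\{|t|\le\theta^{-1/2}:\ \sum\|t\cdot\Phi_i\|^2\le\theta^{-\delta}\Big\},$$

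and $\|\cdot\|$ denotes distance to $2\pi\mathbb Z$.

Let $t\in\mathcal E$. Between successive active slots of type $Y$, the number $t\cdot\Phi_Y$ moves by at most $C\theta^{1/2-\delta}$. At some such slot it is within 1 of a multiple $a_Y$ of $2\pi$. It can never reach distance 3 from $a_Y$, since the passage would contribute $c\theta^{\delta-1/2}$ to the sum defining $\mathcal E$. Therefore (i) gives

$$\sum_{n\le n_*}(t\cdot\Phi_Y(n)-a_Y)^2\le C\theta^{-2\delta}+C|t|^2\theta^{1-2\delta}.$$

By (ii), $|t|\le C\theta^{-2\delta}$.

By (a) and (i), there are $c\theta^{\delta-1}$ disjoint $d$-tuples of active slots whose vectors form matrices with bounded inverses. If $t\in\mathcal E$, then $\|t\cdot\Phi_i\|\le C\theta^{1/2-\delta}$ throughout at least half of these tuples. For a given tuple, the $t$ with this property and $|t|\le C\theta^{-2\delta}$ have volume at most $C\theta^{d(1/2-3\delta)}$. Averaging over tuples gives the same bound for $|\mathcal E|$.

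(e) *Conclusion.* Put $r_\ell=\theta^{\ell-1/2-\delta}$. Given a class as in (d), each ball of radius $3r_{\ell+1}$ contains the random vector $j_x^kf_{\mathbf b}$ with probability at most $C\theta^{d-4d\delta}$. By (8) and Hoeffding's inequality, all but a negligible part of the conditional law lies in one ball of radius $r_\ell$.

Let $P_\ell$ be the supremum of the unconditional probabilities of balls of radius $3r_\ell$. The classes whose centers lie within $2r_\ell$ of a given point have total probability at most $2P_\ell$. Hence

$$P_{\ell+1}\le\theta^{d-5d\delta}P_\ell+\text{negligible}.$$

Iterate from $\ell_0$ to $\lfloor K\rfloor$, with $\delta$ small and $K$ large. ∎

**3. Lemmas 2 and 3.** The next lemma says that $S_n$ is unlikely to be large unless some $D_j$ is nearly as large. It is what allows us to ignore the sign of the Lyapunov exponent.

LEMMA 2. *For $R\ge1$, let $n(R)\le\infty$ be the first $n$ with $D_n>R$, and let $\Sigma=\sum_{n<n(R)}D_n$. There is a $\gamma\ge1$, depending only on the model, such that for small $\theta$ and all $x,R$,*

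$$E_x\Sigma\le\theta^{-\gamma}R,\qquad E_x\Sigma^2\le2\theta^{-2\gamma}R^2.$$

PROOF. The second inequality follows from the first by the Markov property.

Let $\rho_1,\dots,\rho_q$ be the zeros of $W$ at which $W'<0$. Let $J_i^-,J_i,J_i^+$ be the intervals about $\rho_i$ of radii $a,2a,3a$, with $a$ small. Put $n_2=\lfloor\theta^{-3}\rfloor$. If $\Psi'=W$, then

$$U\Psi-\Psi=\theta W^2+\tfrac12\theta^2\big(\varphi v_1^2+(1-\varphi)v_2^2\big)W'+O(\theta^2|W|+\theta^3).$$

By (4), this is at least $c\theta^2$ outside $\bigcup J_i^-$. So the entrance time to that set has mean at most $C\theta^{-2}$, and it exceeds $n_2$ with negligible probability. By Azuma's inequality, the probability of crossing an interval of length $a$ against the drift in $J_i^+\setminus J_i^-$ within $n_2$ steps is negligible.

Thus, up to negligible probability, every walk lies in $\bigcup J_i$ at time $n_2$. Likewise, a walk started in $J_i$ stays in $J_i^+$ until then and ends in $J_i$.

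Given $B$, there are functions $g_i$, bounded in $C^1$ uniformly in $\theta$, and numbers $\mu_i=\mu_i(\theta)$ such that

$$E_x\log D_1+Ug_i(x)-g_i(x)=\mu_i+O(\theta^{B+3})\qquad(x\in J_i^+).$$

Indeed, take a finite sum $g_i=\sum_l\theta^lg_{il}$. The coefficient of $\theta^{l+1}$ on the left is $Wg_{il}'+h_l$, where $h_l$ is smooth and determined by the earlier terms. Set $g_{il}'=(h_l(\rho_i)-h_l)/W$ near $J_i^+$.

For $x\in J_i$ put $Z=\log D_{n_2}+g_i(p_{n_2})-g_i(x)$. Then

$$E_xZ=n_2\mu_i+O(\theta^B),\qquad |Z|\le C\theta^{-2},\qquad E_xZ^2\ge\theta^{K_1},\tag{9}$$

with $K_1$ independent of $B$. For the last inequality, condition on all but the last $n_1$ letters and use Lemma 1 with $k=1$, $\epsilon=\frac12$. The event $|Z|\le\theta^K$ confines the value and derivative of the last block to $C\theta^{-K}$ discs of radius $\theta^K$. Its probability is therefore at most $C\theta^{K/2}$.

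Among the numbers $s=\theta^{j(K_1+6)}$, $1\le j\le q+1$, there is one such that each $i$ satisfies

$$n_2\mu_i\ge-s\theta^{K_1+1}\qquad\text{or}\qquad n_2\mu_i\le-s\theta^{-5},$$

because the excluded intervals for different $j$ are disjoint. Put $\beta=s^2\theta^{K_1}/8$. If $B$ was taken large enough, (9) gives $E_xe^{sZ}\ge1+2\beta$ in the first case and $E_xe^{sZ}\le1-2\beta$ in the second.

Define $\Lambda=e^{sg_i}$ or $-e^{sg_i}$ on $J_i$, according to the case, and $\Lambda=-3$ elsewhere. Since $D_{n_2}^s=1+o(1)$, we obtain

$$E_x[D_{n_2}^s\Lambda(p_{n_2})]-\Lambda(x)\ge\beta\qquad\text{for every }x.$$

Stop the sequence $(D_{jn_2}/R)^s\Lambda(p_{jn_2})$ at the first $j$ with $jn_2\ge n(R)$. The stopped sequence is bounded by 4 in modulus, so

$$\beta\,E_x\sum_{jn_2<n(R)}(D_{jn_2}/R)^s\le8.$$

For $n<n(R)$ we have $D_n/R\le(D_n/R)^s$. Hence $E_x\Sigma\le16n_2R/\beta$. ∎

Fix a large $L$ and put $T=L\log(1/\theta)$. An *ascent* is obtained by running the walk and stopping after step $n$ with probability $\min\{1,(\log D_n-T)^+\}$. It may never end. A *round* is an ascent followed by a block, and each round measures derivatives from its own starting point. A completed round multiplies the derivative by $e^{T+O(1)}$.

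The *record* of $m$ completed rounds is the list

$$\mathbf r=(\mathbf a_1,\mathbf b_1,\dots,\mathbf a_m,\mathbf b_m)$$

of their ascents and blocks. We write $f_{\mathbf r}$ for its map, $|\mathbf r|$ for its duration, and $\pi_{\mathbf r}(x)$ for its probability. Thus $\sum\pi_{\mathbf r}\le1$. Let $S$ be the sum of the $D_n$ over the first $m$ rounds, whether or not they are completed.

LEMMA 3. *Suppose $\epsilon L\ge2\gamma+1$, where $0<\epsilon\le1$, and let $\theta$ be small. Then, for all $m\ge1$,*

$$E_xS\le e^{(1+\epsilon)mT},\qquad \sum_{\mathbf r}|\pi_{\mathbf r}'(x)|\le e^{(1+\epsilon)mT}\quad\text{a.e.}\tag{10}$$

*If the initial measure has density at most 1, then the position at the end of round $m$ has density at most $\theta^{-2\gamma-1}$.*

PROOF. For one round, Lemma 2 gives

$$E_xS\le C\theta^{-\gamma}e^T,\qquad E_xS^2\le C\theta^{-2\gamma}e^{2T}.\tag{11}$$

The function $\pi_{\mathbf r}$ is a product of probabilities of letters and of stopping decisions. Differentiate one factor and sum over all continuations, whose total probability is at most 1. A letter at time $n$ contributes at most $CD_n$. A stopping decision contributes at most $CS_n$, and it does so only when $D_n\ge e^T$, which happens at most $e^{-T}S$ times. Hence, for one round,

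$$\sum|\pi_{\mathbf r}'|\le CE_x(S+e^{-T}S^2)\le C\theta^{-2\gamma}e^T.$$

The chain rule and the Markov property now give (10).

One round sends a density $g$ to $\sum_{\mathbf r}(\pi_{\mathbf r}g/f_{\mathbf r}')\circ f_{\mathbf r}^{-1}$. Extend all densities by zero to the line. Since $|f_{\mathbf r}''|\le CSf_{\mathbf r}'$, the variation of the new density is at most

$$Ce^{-T}\operatorname{Var}g+C\theta^{-2\gamma}\|g\|_1.$$

Iterating from $g=1_{[0,1]}$, as in [15], proves the last assertion. ∎

**4. Lemma 4.** We now carry Lemma 1 down to arbitrarily small scales, with $\theta$ fixed.

For $k\ge3$, let $\mathcal J$ be the group of polynomials $A(t)=t+a_2t^2+\dots+a_kt^k$ under composition modulo $t^{k+1}$. Translations and inversion are triangular in the coefficients and preserve Lebesgue measure. Put

$$|A|=\max_j|a_j|^{1/(j-1)},\qquad \delta_sA(t)=A(st)/s,\qquad Q=k(k-1)/2.$$

Each $\delta_s$ is an automorphism, and $|\delta_sA|=s|A|$. Comparison with the majorant $t/(1-|A|t)$ gives $|AA'|\le|A|+|A'|$. Also $|A^{-1}|\le C|A|$. The ball $B_r=\{|A|\le r\}$ has volume $2^{k-1}r^Q$.

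For a word $w$ with $f_w(x)=y$ and $f_w'(x)=D$, define its *shape* $A_w\in\mathcal J$ as the Taylor polynomial of

$$t\mapsto D\,\big(f_w^{-1}(y+t)-x\big).$$

If $w$ consists of $w_1$ followed by $w_2$, and $w_2$ has derivative $D'$, then

$$A_w=(\delta_{1/D'}A_{w_1})A_{w_2}.\tag{12}$$

It follows that $|A_w|\le C\sigma$, where $\sigma=S_n/D_n$ and $n$ is the length of $w$.

We need two facts about perturbations. First, apply the last bound with $k+1$ in place of $k$, and use (6). If $y$ moves by $\beta\le1/(2\sigma)$, then $\log D$ moves by at most $C\sigma\beta$, and the $j$th coefficient of $A_w$ moves by at most $C\sigma^j\beta$.

Second, suppose that elements of norm at most $R$ have their $j$th coefficients changed by at most $\beta R^{j-1}$, where $\beta\le1$. Then any fixed product of these elements and their inverses is multiplied on the left by an element of norm at most

$$CR\beta^{1/k}.\tag{13}$$

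To see this, apply $\delta_{1/R}$ and note that the group operations are polynomial.

Put $\epsilon=k^{-2}$, $\tau=mT$ and $\lambda=e^{-(1+\epsilon)\tau}$. Let round $i$ end at time $t_i$, and put

$$s_i=\sum_{t_{i-1}<n\le t_i}D_n/D_{t_i}\ge1.$$

A record is *good at $x$* if $\pi_{\mathbf r}(x)>0$ and $s_1\cdots s_m\le e^{\epsilon^2\tau}$.

LEMMA 4. *Let $L$ be sufficiently large in terms of $k$, and let $\theta$ be small. For every $x$ and $m$, the records that are not good have total probability at most $e^{-\epsilon^2\tau/2}$, and good records have $\sigma\le e^{\epsilon\tau}$. If $E_{\mathbf a}\subset\mathcal J$ is a finite set for each list of ascents $\mathbf a=(\mathbf a_1,\dots,\mathbf a_m)$, then*

$$P_x[\mathbf r\text{ is good and }A_{\mathbf r}\in E_{\mathbf a}]\le e^{20k\tau}\sup_{\mathbf a}\operatorname{vol}(B_\lambda E_{\mathbf a}).\tag{14}$$

PROOF. By (11), each $s_i$, counted as zero if its round is not completed, has conditional mean at most $C\theta^{-\gamma}$. Markov's inequality gives the first assertion.

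Put $\sigma_i=S_{t_i}/D_{t_i}$. Then $\sigma_i\le s_i+Ce^{-T}\sigma_{i-1}$, so

$$\log\sigma_i\le\log2s_i+(\log\sigma_{i-1}-T/2)^+.$$

For a good record, summation gives

$$\log\sigma_m+\sum_{i<m}\min(\log\sigma_i,T/2)\le2\epsilon^2\tau.$$

In particular $\sigma_m\le e^{\epsilon\tau}$. Call round $i$ *clean* if $\sigma_{i-1},\sigma_i\le e^{\epsilon T}$. At most $4\epsilon m$ rounds are not clean.

Fix the ascents, the set of clean indices, an interval of length $e^{-3k\tau}$ for the final position, and an element $A_0\in\mathcal J$. Let $\mathcal R$ be the set of good records with these data and with $A_0\in B_\lambda A_{\mathbf r}$. Let $x_i$ denote the starting point of $\mathbf b_i$. We bound

$$\sum_{\mathbf r\in\mathcal R}\ \prod_{i=1}^m\varphi_{\mathbf b_i}(x_i)\tag{15}$$

by choosing the blocks in reverse order.

Suppose $\mathbf b_{i+1},\dots,\mathbf b_m$ have been chosen. Give each possible $\mathbf b_i$ the largest weight $\varphi_{\mathbf b_i}(x_i)$ that it has in any compatible record of $\mathcal R$. The total weight is at most

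$$\sum_{\mathbf b}\sup\varphi_{\mathbf b}\le1+\int_0^1\sum_{\mathbf b}|\varphi_{\mathbf b}'|\le C/\theta\le e^T.$$

We claim that for clean $i$ it is at most $e^{(10k-Q)T}$.

Take two compatible records, and mark the second by an asterisk. Let $A^{(i)}$ be the shape of the first $i$ rounds. Let $H$ and $D'$ be the shape and derivative of the remaining rounds. By (12),

$$\delta_{1/D'}\big(A^{(i)}(A^{(i)*})^{-1}\big)=A_{\mathbf r}H^{-1}\,\delta_{D'^*/D'}\big(H^*A_{\mathbf r^*}^{-1}\big).$$

The remaining rounds have the same word in both records, and their end points differ by at most $e^{-3k\tau}$. By the two perturbation facts, with $R=Ce^{\epsilon\tau}$, the right side differs from $A_{\mathbf r}A_{\mathbf r^*}^{-1}$ by a factor of norm at most $\lambda$. Its norm is thus at most $C\lambda$. Since $D'\lambda\le e^{-T}$, we conclude that

$$\big|A^{(i)}(A^{(i)*})^{-1}\big|\le Ce^{-T}.\tag{16}$$

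For clean $i$, (12) also gives

$$A^{(i)}=A'gA_{\mathbf b_i},\qquad |A'|\le Ce^{(\epsilon-1)T},\qquad |g|\le Ce^{\epsilon T}.$$

Here $A'$ comes from the earlier rounds, and $g$ is the shape of $\mathbf a_i$ dilated by $1/f'_{\mathbf b_i}(x_i)$.

Put $\beta=e^{-3kT}$. Divide the range of $(x_i,f_{\mathbf b_i}'(x_i))$ into $C\beta^{-2}$ squares of side $\beta$. In each occupied square choose one record as the starred record. For any record in that square, (13) and (16) show that the shape of $\mathbf b_i$ started from $x_i^*$, together with its Euclidean $\beta$-neighborhood, lies in

$$(g^*)^{-1}B_{Ce^{(\epsilon-1)T}}\;g^*A^*_{\mathbf b_i}.$$

This set has volume $Ce^{(\epsilon-1)QT}$.

For blocks, the value, derivative and shape are bi-Lipschitz coordinates for $j^k_xf_{\mathbf b}$. Apply Lemma 1 with $K=3kL$ and with 1 in place of its $\epsilon$. The blocks in question have probability at most $C\beta^{-1}e^{(\epsilon-1)QT}$ when started from $x_i^*$. Moreover $\varphi_{\mathbf b_i}(x_i)\le2\varphi_{\mathbf b_i}(x_i^*)$. Summing over the squares gives $C\beta^{-3}e^{(\epsilon-1)QT}$. This proves the claim, since $\epsilon Q\le\frac12$.

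Thus (15) is at most $e^{(10k-(1-4\epsilon)Q)\tau}$. Sum over the final intervals and the $2^m$ sets of clean indices. For fixed ascents, the good records with $A_0\in B_\lambda A_{\mathbf r}$ then have total weight at most $e^{(13k+4)\tau}\lambda^Q$.

Integrating over $A_0\in B_\lambda E_{\mathbf a}$ bounds the weight of the good records with $A_{\mathbf r}\in E_{\mathbf a}$ by $e^{(13k+4)\tau}\operatorname{vol}(B_\lambda E_{\mathbf a})$.

It remains to restore the probabilities of the ascents. Bound each by its supremum over starting points. By the derivative estimate in the proof of Lemma 3, these suprema sum to at most $e^{2T}$ for each round. This gives (14). ∎

**5. Lemmas 5 and 6.** Lemma 4 does not control the position of the walk. However, the shape at one point governs the positions reached from nearby points. This gives information about most starting points.

LEMMA 5. *Given $0<\alpha<1$, there are $\eta>0$ and $L_0$ with the following property. If $L\ge L_0$, $\theta$ is small, and $N\ge e^{T/\eta}$, then there is an $m\ge1$ with $e^{mT}\le N^\alpha$ such that*

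$$\int\nu(dx)\,P_x\big[(f_{\mathbf r}(x),\log f_{\mathbf r}'(x))\in\Omega(x,|\mathbf r|)\big]\le N^{-\eta}.\tag{17}$$

*The event includes completion of the $m$ rounds. Here $\nu$ is any measure of mass at most 1 with $\nu(I)\le N^\eta|I|$ for intervals of length $|I|\ge N^{-\alpha}$. Each $\Omega(x,t)$ is any union of at most $N^{2-\alpha}$ squares of the grid of mesh $1/N$, depending measurably on $x$.*

PROOF. Choose an integer $j\ge63/\alpha$. Set $k=j^4$, $q=j^3$ and $\eta=k^{-6}$. Choose $m$ so that

$$N^{1/j^2}\le e^\tau\le N^{2/j^2}.$$

Put $r=N^{-2/k}$ and $h=re^{-(1+\epsilon)\tau}$. Cut $[0,1]$ into intervals $I$ of length $h$, the last possibly shorter. Let $x_0$ be the left end of $I$.

By (10), replacing $\pi_{\mathbf r}(x)$ by $\pi_{\mathbf r}(x_0)$ on each $I$ changes the left side of (17) by at most $r$. Discarding records that are not good at $x_0$ costs at most $e^{-\epsilon^2\tau/2}$.

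Say that $x$ is *caught* by $\mathbf r$ if the inclusion in (17) holds. Suppose that $x_0,x_1,\dots,x_q\in I$ are at mutual distances at least $hN^{-1/k}$. We claim that

$$P_{x_0}[\mathbf r\text{ is good and catches }x_1,\dots,x_q]\le1/N.\tag{18}$$

For a good record, write

$$f_{\mathbf r}(x_0+s)=y+G(Ds),\qquad y=f_{\mathbf r}(x_0),\quad D=f_{\mathbf r}'(x_0).$$

The Taylor polynomial of $G$ is $A_{\mathbf r}^{-1}$. The nodes $t_i=D(x_i-x_0)$ lie in $[0,r]$. They are separated from each other and from 0 by at least $N^{-4/k}$. On the relevant interval, (6) and the bound on shapes give

$$\tfrac12\le G'\le2,\qquad |G^{(k+1)}|\le C\sigma^k\le N^{1/2}.$$

Fix the ascents, and hence the duration. Let $E_{\mathbf a}$ consist of the shapes of the records counted in (18). If $b\in B_\lambda$ and $\Pi=(bA_{\mathbf r})^{-1}$, then $A_{\mathbf r}^{-1}=\Pi b$. Since $r^k=N^{-2}$, it follows that

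$$G(t_i)=\Pi(b(t_i))+O(N^{-1}),\qquad G'(t_i)=\Pi'(b(t_i))\,b'(t_i)+O(N^{-1}).$$

Round $y$, $\log D$ and the coefficients of $b$ to multiples of $N^{-2}$. There are at most $N^5$ choices for the first two. There are at most $N^{5j^2}$ choices for $b$, because its $l$th coefficient is at most $N^{-(l-1)/j^2}$ in modulus.

Each choice fixes nodes $t_i'$, separated from each other and from 0 by $cN^{-4/k}$. It confines each pair $(\Pi(t_i'),\Pi'(t_i'))$ to a set of area $CN^{-\alpha}$.

These $2q$ numbers are affine functions of the coefficients of $t^2,\dots,t^{2q+1}$ in $\Pi$. The determinant is of confluent Vandermonde type and has modulus

$$\prod_i|t_i'|^4\prod_{i<l}|t_i'-t_l'|^4\ge cN^{-16j^2}.$$

The remaining coefficients range over a set of volume at most $(Ce^{\epsilon\tau})^Q\le N$. Since inversion preserves volume,

$$\operatorname{vol}(B_\lambda E_{\mathbf a})\le CN^{21j^2+6-\alpha j^3}.$$

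Also $e^{20k\tau}\le N^{40j^2}$. Thus (14) bounds the probability in (18) by $N^{62j^2-\alpha j^3}\le1/N$, as claimed.

The measure $\nu_I=\nu|_I/(N^\eta h)$ has mass at most 1. Let $X$ be the $\nu_I$-measure of the caught points if the record is good, and let $X=0$ otherwise. The $q$-tuples that fail the separation condition have $\nu_I^q$-measure at most $CN^{-1/k}$. Hence (18) gives $E_{x_0}X^q\le CN^{-1/k}$.

By Hölder's inequality and summation over $I$, the left side of (17) is at most

$$r+e^{-\epsilon^2\tau/2}+CN^{\eta-1/(kq)}\le N^{-\eta}.\qquad∎$$

We next consider measures on pairs (time, position). For such a measure $\nu$, let $\nu\hat U^m$ describe the time and position at the completion of $m$ further rounds. Let $\|\cdot\|$ now denote total variation.

Fix a Schwartz function $\chi$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_M(y)=M\chi(My)$. Convolution acts on the position only.

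LEMMA 6. *There are $0<\eta<1/20$ and $L$ with the following property. If $\theta$ is small and $N\ge e^{T/\eta}$ is a power of 4, then there is an $m\ge1$ with $e^{mT}\le N^{1/50}$ such that*

$$\big\|(\chi_{N^3}-\chi_{\sqrt N})*\nu\hat U^m\big\|\le N^{-\eta}$$

*whenever $\nu$ has mass at most 1 and its position marginal satisfies*

$$\nu(I)\le N^\eta|I|\qquad(|I|\ge1/N).\tag{19}$$

PROOF. Apply Lemma 5 with $\alpha=1/400$ and with $N^4$ in place of $N$. This gives $m_1$ with $e^{m_1T}\le N^{1/100}$. Let $\mu_x$ be the subprobability law of the duration and end point of $m_1$ rounds started from $x$. Put

$$H(x)=\|(\chi_{N^3}-\chi_{\sqrt N})*\mu_x\|.$$

We first prove that, for an absolute constant $0<\eta_1\le1/50$,

$$\int_0^1H(x)\,dx\le N^{-\eta_1}.\tag{20}$$

It suffices to obtain a power bound for each kernel $\Delta=\chi_{2M}-\chi_M$, where $M$ is a power of 2 and $\sqrt N\le M<N^3$. Put $h=M^{-2/3}$. Let $t,y,D$ be the duration, end point and derivative of a record started from $x$.

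By (10), $S\le N^{1/25}$ except with probability $N^{-1/50}$. On this event, (6) gives $|f_{\mathbf r}''|\le CN^{3/50}$ within $h$ of $x$. So for $|s|\le h$ and $x+s\in[0,1]$, we may replace $\mu_{x+s}$ by the law of $(t,y+Ds)$. After convolution with $\Delta$, the error is at most

$$C\big(N^{-1/50}+hN^{1/50}+Mh^2N^{3/50}\big)\le CN^{-1/50}.$$

Let $\omega_t$ be the probability of duration $t$. Call a square of side $N^{-4}$ *heavy* for $(x,t)$ if, with probability exceeding $\omega_tN^{4(\alpha-2)}$, the duration is $t$ and $(y,\log D)$ lies in the square. There are at most $N^{4(2-\alpha)}$ heavy squares. By Lemma 5, their total probability, integrated over $x$, is at most a fixed negative power of $N$.

Spread the mass of each remaining square uniformly over that square. This costs $O(MN^{-4})$. For each $t$ we obtain a density $g_t$ in the variables $(y,D)$, with mass at most $\omega_t$. Since $D\ge1$, it satisfies

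$$\|g_t\|_2^2\le\omega_t^2N^{1/100}.$$

The resulting law $g_{t,s}$ of $y+Ds$ has Fourier transform $\hat g_t(\xi,s\xi)$. Plancherel's theorem therefore gives

$$\int\|\Delta*g_{t,s}\|_2^2\,ds\le C\iint_{|\xi|\ge M}|\hat g_t(\xi,s\xi)|^2\,ds\,d\xi\le CM^{-1}\|g_t\|_2^2.$$

For $|s|\le h$ these laws are supported in $[-2,3]$. Hence the average of $\|\Delta*g_{t,s}\|_1$ over $|s|\le h$ is at most

$$C\omega_t\big(N^{1/200}(Mh)^{-1/2}+M^{-1}\big)\le C\omega_tN^{-1/20}.$$

Sum over $t$, integrate over $x$, and sum over the $O(\log N)$ values of $M$. This proves (20).

The function $H$ is bounded, and by (10) its Lipschitz constant is at most $N^4$. So (20) shows that $\{H>N^{-\eta_1/2}\}$ is covered by grid intervals of length $N^{-5}$ whose total length is $O(N^{-\eta_1/2})$.

Apply Lemma 5 again, with $\alpha=\eta_1/11$ and with $N^5$ in place of $N$. Let $\Omega$ cover the product of these intervals with $[0,\log N]$. We obtain $m_2$ with $e^{m_2T}\le N^{1/100}$ and

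$$\int H\,d(\nu\hat U^{m_2})\le N^{-\eta},$$

provided $\eta$ is small enough. Take $m=m_1+m_2$. Neither value of $\alpha$ depends on $L$, so one $L$ serves for both applications. ∎

**6. Theorems 1 and 2.** We can now prove the main result.

THEOREM 1. *Suppose that (2)–(5) hold. There is a $\theta_0>0$ such that, for every $0<\theta<\theta_0$, the walk (1) has exactly one stationary distribution $F_\theta$. The distribution of $p_n$ converges weakly to $F_\theta$, whatever the distribution of $p_0$.*

PROOF. Fix $\psi$ with Lipschitz constant 1. Define

$$\omega=\sup_{x,x'}\ \limsup_{n\to\infty}|U^n\psi(x)-U^n\psi(x')|.$$

We shall show that $\omega=0$.

A *pairing* is a measure $\Gamma$ of mass at most 1 on triples $(t,x,x')$. Put

$$\Delta_n(t,x,x')=U^{n-t}\psi(x)-U^{n-t}\psi(x')\qquad(t\le n),$$

and $\Delta_n=0$ for $t>n$. The integral $\Gamma(\Delta_n)$ depends only on the two marginals in $(t,x)$ and $(t,x')$. By Fatou's lemma,

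$$\limsup_n|\Gamma(\Delta_n)|\le\omega\|\Gamma\|.\tag{21}$$

*One stage.* Take $N$ and $m$ as in Lemma 6. Suppose that $\Gamma$ is carried by $|x-x'|\le1/N$, and that its marginals $\nu,\nu'$ satisfy (19).

Run two walks from $(t,x)$ and $(t,x')$, using common uniform variables for the letters and the stopping decisions. Declare *failure* as soon as a letter or decision differs, or the sum $S_n$ for the first walk exceeds $N^{1/10}$. Let $t^*\le\infty$ be the time of failure or of completion of $m$ rounds, whichever comes first.

By (10), the sum exceeds $N^{1/10}$ with probability at most $N^{-1/20}$. Before failure, (6) keeps the walks within $2D_n/N$ of each other. The conditional probabilities of different letters therefore sum to at most $CN^{1/10}/N$. Stopping probabilities differ by at most $CN^{1/10}/N$, and only at steps with $D_n\ge1$, of which there are $O(N^{1/10})$. Thus failure has probability at most $CN^{-1/20}$.

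The pairs that complete the rounds without failure have marginals $\tilde\nu\le\nu\hat U^m$ and $\tilde\nu'\le\nu'\hat U^m$. In each case the missing mass is at most $CN^{-1/20}$. These pairs finish simultaneously and within $2N^{-9/10}$ of each other, so

$$\|\chi_{\sqrt N}*(\tilde\nu-\tilde\nu')\|\le CN^{-2/5}.$$

Together with Lemma 6, this gives

$$\|\chi_{N^3}*(\tilde\nu-\tilde\nu')\|\le CN^{-\eta}.$$

If $g(t,y)$ is bounded by 1 and has Lipschitz constant $N^2$ in $y$, then $|g-\chi_{N^3}*g|\le C/N$. Hence $|(\tilde\nu-\tilde\nu')(g)|\le CN^{-\eta}$.

Apply Kantorovich duality, for each finishing time separately, with the metric $\min(1,N^2|y-y'|)$. It shows that $\tilde\nu$ and $\tilde\nu'$ can be paired anew so that $|y-y'|\le N^{-2}$ outside a part of mass $CN^{-\eta}$.

Let $\Gamma^+$ be the close part of this new pairing. Let $\Xi$ be the rest, together with the failed pairs at their times of failure. The strong Markov property gives

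$$\Gamma(\Delta_n)=\Gamma^+(\Delta_n)+\Xi(\Delta_n)+r_n,\qquad\|\Xi\|\le CN^{-\eta}.\tag{22}$$

Here $r_n$ is the expected difference of the two values of $\psi$ at time $n$, on the event $t\le n<t^*$. We have $|r_n|\le2N^{-9/10}$. Moreover $r_n\to0$, because on $\{t^*=\infty\}$ the derivatives are summable and the distance between the walks tends to zero.

*Iteration.* Take $K$ large, and let $N_0$ be a power of 4 with $\theta^{-K}\le N_0<4\theta^{-K}$. Put $N_{i+1}=N_i^2$.

Let $X$ be the position after one block started from $x$. Given $X$, let $Y$ be uniform on the grid interval of length $1/(2N_0)$ containing $X$. By Lemma 1 with $k=0$ and $\epsilon=\eta/2$, the density of $Y$ is at most $8\theta^{-\eta K/2}$. By Lemma 3, after any number of rounds the density is at most

$$8\theta^{-\eta K/2-2\gamma-1}\le N_0^\eta/3.$$

Let $\Gamma_0$ be the law of $(n_1,X,Y)$, and put $\Gamma_{i+1}=\Gamma_i^+$, using $N=N_i$. The second position marginal of every $\Gamma_i$ is dominated by one of these densities. The first is paired with it within $1/N_i$. Thus both satisfy (19), and the construction continues indefinitely.

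For fixed $n$ we have $\Gamma_i(\Delta_n)=0$ when $i>n$. Sum (22) over the stages. By (21) and dominated convergence,

$$\limsup_n|\Gamma_0(\Delta_n)|\le C\omega\sum_iN_i^{-\eta}\le\omega/8.$$

Now let $|x'-x|\le N_0^{-2}$. With probability at least $7/8$, a walk from $x'$ can be given the same first block as the walk from $x$. Its position $X'$ is then within $1/N_0$ of $Y$. The preceding argument applies to this part of the law of $(n_1,X',Y)$, and (21) applies to the rest. Therefore

$$\limsup_n|U^n\psi(x)-U^n\psi(x')|\le\omega/2\qquad(|x-x'|\le N_0^{-2}).$$

*Conclusion.* By (3), the iterates of $f_1$ converge uniformly to 1. So there are a time and a number $c_\theta>0$ such that two independent walks, from any starting points, are within $N_0^{-2}$ of each other at that time with probability at least $c_\theta$. It follows that $\omega\le(1-c_\theta/2)\omega$, and hence $\omega=0$.

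A stationary distribution $F_\theta$ exists because $U$ preserves $C[0,1]$. Integrating over $x'$ with respect to $F_\theta$ gives $U^n\psi(x)\to\int\psi\,dF_\theta$ for every $x$. This proves both convergence and uniqueness. ∎

COROLLARY. *If (2)–(5) hold and $W$ has only one zero $\rho$, then for every initial distribution the limit law of $\theta^{-1/2}(p_n-\rho)$ as $n\to\infty$ exists for small $\theta$. As $\theta\to0$, it converges to the normal law with mean zero and variance*

$$\frac{\varphi(\rho)v_1(\rho)^2+(1-\varphi(\rho))v_2(\rho)^2}{2|W'(\rho)|}.$$

PROOF. The limit exists by Theorem 1. The proof of Theorem 4 in [16] then uses only stationarity, smoothness, and the inequality $(p-\rho)W(p)\le-c(p-\rho)^2$. That inequality holds because $W(0)>0>W(1)$ and the only zero is simple. ∎

Theorem 1 gives no rate, since we have no general bound on the duration of a completed ascent. In the expanding case there is such a bound.

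THEOREM 2. *Suppose that (2)–(5) hold, and that $\kappa>0$ at each zero of $W$ where $W'<0$. For every small $\theta$, the distribution $F_\theta$ is absolutely continuous. There are also $C_\theta,c_\theta>0$ such that*

$$\Big|E_x\psi(p_n)-\int\psi\,dF_\theta\Big|\le C_\theta e^{-c_\theta n}\operatorname{Lip}\psi\qquad\text{for all }x,n,\psi.$$

PROOF. In Lemma 2, take the intervals $J_i^+$ so small that $\kappa>0$ on them. The entrance estimate proved there gives

$$\inf_xE_x\log D_{n_2}\ge c\theta^{-2}-C\theta^{-1}>0.$$

From here on, constants may depend on $\theta$. By Azuma's inequality, the duration of a round has an exponential tail, uniformly in the starting point.

By Lemma 3, the chain observed at the ends of rounds has a stationary density, obtained as a weak limit of averages. Starting from this density, the expected occupation measure of one round is finite, absolutely continuous, and invariant under (1). Its normalization must be $F_\theta$.

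In the proof of Theorem 1, stage $i$ ends after at most $C\log N_i$ rounds in all. The mass still running in that stage at time $n$ is thus at most $N_i^Ce^{-cn}$. Writing $\Xi_i$ and $r_{i,n}$ for the terms of (22) in stage $i$, we get

$$\sum_i\big(\Xi_i\{t\ge n\}+|r_{i,n}|\big)\le C\sum_i\min(N_i^{-\eta},N_i^Ce^{-cn})\le Ce^{-c'n}.$$

Let $a(n)=\sup_{x,x'}|U^n\psi(x)-U^n\psi(x')|$, with $\operatorname{Lip}\psi=1$. For each $x,x'$, the decomposition in Theorem 1 now gives

$$|U^n\psi(x)-U^n\psi(x')|\le\sum_{t\le n}\xi(t)\,a(n-t)+Ce^{-c'n}.$$

The measure $\xi$ has mass at most $1-c$ and an exponential tail, uniformly in $x,x'$. Choose $0<c''<c'$ so that always $\sum e^{c''t}\xi(t)\le1-c/2$. Taking suprema shows that $e^{c''n}a(n)$ is bounded. ∎

**7. Lemma 7 and Theorem 3.** For analytic models, (5) can be checked by a short computation. Put $Z=[v_1,v_2]$.

LEMMA 7. *Let $v_1,v_2$ be real analytic on $[0,1]$, with $u>0$. Suppose that:*

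*(i) neither $[u,Z]$ nor $[u,[u,Z]]$ vanishes at a zero of $Z$;*

*(ii) $\dim\mathfrak g_\ell\ge4$ for some $\ell$.*

*Then (5) holds. If $Z$ has a zero in $[0,1]$, then (ii) follows from (i).*

PROOF. Given $p$, let $v=v_1-cu$, with $c$ chosen so that $v(p)=0$. Then $[u,v]=Z$.

If $Z(p)\ne0$, then $v$ has order 1 at $p$, so bracketing with $v$ preserves the orders 0, 2 and 3. By (ii), some $\mathfrak g_\ell$ contains a field of finite order at least 3. Bracketing with $u$ and $v$ gives the orders 0, 2, 3 in every sufficiently large length. One more bracket with $u$ gives order 1 as well.

If $Z(p)=0$, choose a coordinate $z$ centered at $p$ in which $u=1$. By (i), $v=az^2+bz^3+\cdots$ with $ab\ne0$. Then

$$[Z,v]-2av=2abz^3+\cdots.$$

So $[u,[u,Z]]$, $[u,[Z,v]]$ and $[v,[Z,v]]$ have orders 0, 1 and 4. Their brackets with $u$ and $v$ supply the orders $0,1,2,3$ in $\mathfrak g_5$. ∎

As an example in the form considered in [16], take

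$$f(p,\theta)=p+\theta(1-p)(1+8p^2),\qquad f_1=f,\qquad f_2(p,\theta)=1-f(1-p,\theta).$$

With $z=\sqrt8\,(p-\frac12)$, the functions $u$, $Z$ and $[u,[u,Z]]$ are nonzero multiples of

$$3-z^2,\qquad z^4-8z^2+3,\qquad z^6-7z^4+11z^2-21.$$

The zeros of $Z$ in $[0,1]$ are simple and satisfy $z^2=4-\sqrt{13}$. There the last polynomial equals $16z^2-24\ne0$. Hence Theorem 1 applies with every schedule satisfying (2) and (4).

For the linear schedule $\varphi(p)=\frac34-\frac12p$ we have

$$W(p)=-\tfrac12(p-\tfrac12)-4(p-\tfrac12)^3.$$

Both operators have slope $1+\theta$ at the equilibrium. The Corollary and Theorem 2 therefore apply.

Finally, we show that smoothness, stability and slow learning do not by themselves give uniqueness. Let $f(p,\theta)=p+\theta v(p)$, where $v$ is smooth, $v>0$ on $[0,1)$, $v(1)=0$, and $v(p)=p$ on $[\frac15,\frac45]$.

Let $\varphi$ be smooth and nonincreasing, equal to 1 for $p\le\frac13$ and to 0 for $p\ge\frac23$. Suppose that $\varphi(p)=\frac32-2p$ near $\frac12$, and that $\varphi(p)+p-1$ has no other zero in $[\frac15,\frac45]$.

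THEOREM 3. *For every small $t_0>0$, there are arbitrarily small rates $\theta_1,\theta_2$, with ratio arbitrarily near 1, and a $t$ with $|t|\le t_0$, such that the walk with operators $f(p,\theta_1)$ and $1-f(1-p,\theta_2)$ and schedule $\varphi(p-t)$ has more than one stationary distribution.*

PROOF. For large $k$, choose $r=2^i3^j$, with $i,j\in\mathbb Z$, very close to $6^{2/(2k+1)}$. Put

$$a_1=1+\theta_1=r^{k+1}/6,\qquad a_2=1+\theta_2=6r^{-k}.$$

Both can be made as close as we please to $6^{1/(2k+1)}$, and $a_1^ka_2^{k+1}=6$. The walk does not leave $I=[\frac14,\frac34]$ once it is there. On $I$ its operators are $a_1p$ and $1-a_2(1-p)$.

Suppose that the stationary distribution is unique for every $|t|\le t_0$. It then depends continuously on $t$. The limiting drift on $I$ is $\varphi(p-t)+p-1$, whose only zero is $\frac12+2t$. The second-moment argument of Lemma 1 in [16] shows that the stationary frequency of letter 1 tends to $\frac12-2t$ as $k\to\infty$. For large $k$, this frequency therefore equals $k/(2k+1)$ at some $t$. Fix this $t$.

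Let $|\cdot|_q$ be the $q$-adic absolute value, where $q=2$ or 3. The logarithm of the $q$-adic slope has stationary mean

$$\frac{\log|6|_q}{2k+1}<0.$$

By uniqueness, its expected averages converge to this mean uniformly in the starting point. Hence, for some $s>0$, the expected $s$th power of the product of $n$ successive $q$-adic slopes decays exponentially, uniformly on $I$. Writing out the affine recursion shows that $\sup_nE|p_n|_q^s<\infty$ for each rational starting point in $I$.

A walk started at $\frac12$ stays in $\mathbb Z[1/6]$. A walk started at $\frac25$ stays in $\frac15\mathbb Z[1/6]\setminus\mathbb Z[1/6]$. In either set, only finitely many points of $I$ satisfy given 2-adic and 3-adic bounds. Both walks are therefore tight on their countable state spaces. Averaging produces stationary distributions on two disjoint sets, a contradiction. ∎

The schedules in Theorem 3 take the values 0 and 1 away from the equilibrium. Whether (5) can be dropped from Theorem 1 when $0<\varphi<1$ throughout is not settled here.
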